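# What does it cost to treat equal travellers equally? The price of stability of semi-individual equilibria under anonymous protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridepooling matching is a *semi-individual equilibrium* if no traveller gains by riding alone or by moving to a group that is willing to take her. Fielbaum, Kucharski, Cats and Alonso-Mora showed that charging externalities makes every optimal matching stable in this sense, but such charges need not cover the costs. We ask how much efficiency is lost when costs must be covered and the protocol is anonymous.

Suppose that costs are monotone, that vehicles hold at most $k$ travellers, and that each group is charged between $1$ and $1+\varepsilon$ times its cost. Let $m=\min\{k,\lfloor1/\varepsilon\rfloor\}$ be finite and at least 8. We prove that the best worst-case price of stability of an anonymous oblivious protocol is $\ln m-\ln\ln m$, up to an additive error of at most 8. Thus the loss grows without bound with the capacity under exact budget balance, whereas any fixed positive tolerance keeps it bounded.

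The lower bound comes from one instance that defeats all such protocols at once. The protocol that matches it may assign negative individual costs. A simpler protocol, with positive individual costs, guarantees $\ln m+1+4/m$ by announcing a surcharge that nobody pays in the proposed equilibrium.

## 1 Introduction

### 1.1 Covering the costs when travellers can change vehicle

An operator that pools rides must propose groups that the travellers will not undo. Fielbaum et al. (2021) model this as a game. They look for *oblivious* cost-sharing protocols, which price a group using only its own cost and the costs of its subgroups. For each of three notions of equilibrium, they give a protocol whose price of stability (PoS) is 1, so that the best equilibrium is optimal.

For two of the notions, their protocols are budget balanced. The exception is the Ridepooling Semi-individual Equilibrium (RSIE), in which a traveller may change group provided that nobody in the receiving group is harmed. Here each traveller is charged her marginal cost, which may leave the whole cost of a ride uncovered. They also give a variant that covers the costs, but it has no bound on the ratio between charges and costs.

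Their simulations suggest that little is at stake: in Amsterdam, both budget-balanced protocols admit an RSIE within 0.3% of the optimum. One may therefore hope for a budget-balanced protocol that is always close to optimal.

We show that no *anonymous* protocol has this property, where anonymous means that the charges do not depend on the travellers' names. We also determine the best possible guarantee for monotone costs, up to an additive constant, as a function of the vehicle capacity and of the tolerated imbalance.

### 1.2 An illustrative example

Table 1 lists the feasible groups of an instance with four travellers. The members of each group are interchangeable within it, so an anonymous oblivious protocol must charge them equally.

| Group | Total cost | Cost per member, exact balance | Cost per member, 10% surcharge on the triple |
|---|---|---|---|
| any single traveller | 10 | 10 | 10 |
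| $\{1,2\}$ | 12 | 6 | 6 |
| $\{2,3\}$, $\{2,4\}$ or $\{3,4\}$ | 10 | 5 | 5 |
| $\{2,3,4\}$ | 14 | 4.67 | 5.13 |

*Table 1: An instance whose optimum is unstable under exact balance.*

The optimum is $\{1,2\},\{3,4\}$, with cost 22. Under exact balance, traveller 2 wants to join 3 and 4, who welcome her. The only RSIE is $\{1\},\{2,3,4\}$, with cost 24. Our lower bound repeats this step: small groups of hosts take an efficient group apart, one member at a time.

With the surcharge, traveller 2 still wants to move, but 3 and 4 refuse her. The optimum becomes stable, and the surcharge is never collected. Both of our protocols work by provoking such refusals.

### 1.3 Structure of the paper

Section 2 discusses earlier results. Section 3 states the main theorem and proves the lower bound. Section 4 gives the two protocols, and Section 5 discusses the limits of the results. The proofs of two lemmas are in the appendix.

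## 2 Related works

### 2.1 Sharing costs in groups of bounded size

In hedonic games, an RSIE is called an individually stable partition (Bogomolnaia & Jackson 2002). The closest efficiency bounds that we know concern a different notion, the strong equilibrium, in which any set of users may form a new group.

For that notion, Chau & Elbassioni (2018) prove that equal and proportional splitting have a price of anarchy of $\Theta(\log k)$. Chau, Elbassioni & Zhou (2020) prove an $\Omega(\log k)$ bound on the same quantity for every protocol whose equilibria can be found in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Neither result bounds the cost of the best RSIE from below.

Our instance borrows its layout in rows and columns from the tight example of Chau & Elbassioni (2018). That layout alone does not suffice, because a single traveller cannot start a column. We must supply groups for her to join, pay for them in the optimum, and ensure that no small surcharge makes them refuse her.

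We also use their truncation of the cost function. The greedy step in Section 4.1 goes back to Farrell & Scotchmer (1988); see Caskurlu & Kizilkaya (2019) for individual stability. Its cost is bounded as in Chvátal (1979) and Chau & Elbassioni (2018). An expression of the form $\ln n-\ln\ln n$ also describes the greedy algorithm for unweighted set cover (Slavík 1997), a result that we do not use.

### 2.2 Designing protocols for good equilibria

Bounding the PoS by minimising a potential is the method of Anshelevich et al. (2008), and optimising over protocols was initiated by Chen, Roughgarden & Valiant (2010). For $n$ players sharing resources with set-dependent costs, Klimm & Schmand (2015) show that the best PoS of a budget-balanced oblivious protocol is the harmonic number $H_n$ for submodular costs, and $\Theta(nH_n)$ for general monotone costs. In these models nobody can refuse a newcomer.

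Their upper bounds rest on the potential of the Shapley value (Hart & Mas-Colell 1989), which is also our starting point in Section 4.2. Overcharging is used as a design tool by Christodoulou et al. (2020), and budget balance only at equilibrium by Christodoulou, Leonardi & Sgouritsa (2016).

### 2.3 Contribution

We prove an unconditional lower bound on the PoS for RSIE that covers every anonymous oblivious protocol that is exactly or nearly budget balanced. To our knowledge, no such bound was known.

We then match it up to an additive constant, for arbitrary monotone costs and allowing negative individual costs. Greedy arguments give the guarantee $\ln k+O(1)$. We improve it by $\ln\ln k-O(1)$ under exact balance, and we remove its dependence on $k$ under any fixed positive tolerance.

## 3 The game and the lower bound

### 3.1 Preliminaries

An *instance* consists of a finite set $P$ of travellers, a family $\mathcal G$ of feasible groups, and a cost $c(G)$ for each $G\in\mathcal G$. The family contains all singletons and is closed under taking subsets. We assume that $c(\emptyset)=0$, that all other costs are positive, and that costs are *monotone*: $c(H)\le c(G)$ if $H\subseteq G$. The instance has *capacity* $k$ if no feasible group has more than $k$ members. We allow $k=\infty$.

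A *matching* $M$ is a partition of $P$ into feasible groups. Its cost is $c(M)=\sum_{G\in M}c(G)$, and $\mathrm{OPT}$ is the least cost of a matching. We write $G+i$ and $G-i$ for adding and removing a traveller.

A *protocol* assigns a real individual cost $c_i(G)$ to each member $i$ of each feasible group $G$. It is:

- **oblivious** if these costs depend only on $(c(H))_{H\subseteq G}$;
- **anonymous** if renaming the travellers renames their individual costs accordingly;
- **$\varepsilon$-balanced** if $c(G)\le\sum_{i\in G}c_i(G)\le(1+\varepsilon)c(G)$ for every $G$.

The case $\varepsilon=0$ is exact budget balance. Dividing all individual costs by $1+\varepsilon$ changes no preference, so our results apply equally to subsidies.

**Definition 1.** Let $i\notin D$ and $D+i\in\mathcal G$. The group $D$ *accepts* $i$ if $c_j(D+i)\le c_j(D)$ for all $j\in D$, and *refuses* her otherwise. A matching $M$ is an *RSIE* if there are no $G\in M$, $i\in G$ and $D\in(M\setminus\{G\})\cup\{\emptyset\}$ such that $D$ accepts $i$ and $c_i(D+i)<c_i(G)$.

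The PoS of a protocol on an instance is the least cost of an RSIE divided by $\mathrm{OPT}$. It is infinite if there is no RSIE. As in Fielbaum et al. (2021), fares are transfers and do not count towards the cost of a matching.

Let $\mathrm{PoS}^*(k,\varepsilon)$ be the infimum, over anonymous oblivious $\varepsilon$-balanced protocols, of the worst PoS on instances of capacity $k$. The protocol may depend on $k$ and $\varepsilon$. Throughout, with $1/0=\infty$, we put

$$m=\min\{k,\lfloor1/\varepsilon\rfloor\}\qquad\text{and assume}\qquad 8\le m<\infty .$$

In particular, $\varepsilon\le1/m$. Moreover, if $k>m$ then $m+1>1/\varepsilon$.

**Theorem 3.1.** *For $8\le m<\infty$,*

$$\ln m-\ln\ln m-6\ \le\ \mathrm{PoS}^*(k,\varepsilon)\ \le\ \ln m-\ln\ln m+8 .$$

The lower bound is Theorem 3.3 and the upper bound is Theorem 4.5.

### 3.2 An instance with a single, expensive equilibrium

Define

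$$q=1-\frac1m,\qquad r=\Big\lfloor\frac m{\ln m}\Big\rfloor,\qquad N_j=\Big\lceil\frac m2\sqrt{j/r}\,\Big\rceil\quad(1\le j\le r),\qquad R=\prod_{j=1}^rN_j .$$

The instance is built as follows.

- There are $R$ disjoint *rows*. Each consists of $r$ travellers, one of each *level* $1,\dots,r$.
- The $R$ row travellers of level $j$ are split into blocks of size $N_j$. Each block, together with $j$ new travellers called its *hosts*, is a *column* of level $j$.
- The feasible groups are the subsets of rows and the subsets of columns.
- A nonempty subset of a row costs 1. A subset of size $s\ge1$ of a column of level $j$ costs $s\,g_j(s)$, where

$$g_j(s)=\max\Big\{\frac1s,\ \frac{q^s}j\Big\}.$$

A row and a column share at most one traveller, and $g_j(1)=1$, so the costs are well defined. Since $m\ge8$, we have $r\le\lfloor m/2\rfloor$. Hence $j+N_j\le m$, and the instance has capacity $m\le k$.

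For $1\le s<m$ we have $s/(s+1)\le q$. This shows that $sq^s$ is nondecreasing up to $s=m$, so the costs are monotone. It also gives $g_j(s+1)\le q\,g_j(s)$. As $(1+\varepsilon)q<1$, we obtain

$$(1+\varepsilon)\,g_j(s+1)<g_j(s)\qquad(1\le s<m).\tag{1}$$

Within any feasible group, the cost of a subgroup depends only on its size. Every anonymous oblivious $\varepsilon$-balanced protocol therefore satisfies

$$\frac{c(G)}{|G|}\le c_i(G)\le(1+\varepsilon)\frac{c(G)}{|G|}\qquad\text{for all } i\in G\in\mathcal G.\tag{2}$$

This is the only property of the protocol that we use.

**Lemma 3.2.** *If the individual costs satisfy (2), the matching formed by the columns is the unique RSIE.*

*Proof.* Let $D$ be a nonempty subset of a column of level $j$. By (1) and (2), $D$ accepts any other traveller of that column, who then pays less than $g_j(|D|)$.

Consider an RSIE. It cannot contain two groups $G,D$ inside the same column. Indeed, if $|G|\le|D|$, a member of $G$ pays at least $g_j(|G|)\ge g_j(|D|)$, so she would move to $D$. Hosts belong to no row, so all hosts of a column travel in one group.

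Suppose that some row traveller is not with the hosts of her column. Choose such a traveller $i$ of the highest level $j$. By the previous paragraph, her group is not inside her column, so it is inside her row. By the choice of $j$, it contains nobody of a higher level. Thus it has at most $j$ members, and $i$ pays at least $1/j$.

The group $D$ containing her hosts has at least $j$ members. It accepts her at a cost below $g_j(|D|)\le g_j(j)=1/j$, a contradiction. So every RSIE consists of the complete columns.

Conversely, no complete column can be enlarged. By (1) and (2), its members pay less than 1, while travelling alone costs at least 1. So this matching is an RSIE. $\square$

**Theorem 3.3.** *On this instance, any individual costs satisfying (2) have PoS at least $\ln m-\ln\ln m-6$. In particular, this holds for every anonymous oblivious $\varepsilon$-balanced protocol.*

*Proof.* We use $\sum_{j\le r}j^{-1/2}\le2\sqrt r$ twice. First, serving each row together and each set of hosts together gives

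$$\mathrm{OPT}\le R+\sum_{j=1}^r\frac R{N_j}\le R\Big(1+\frac{4r}m\Big)\le R\Big(1+\frac4{\ln m}\Big).$$

Second, let $M$ be the matching formed by the columns. Counting only the row travellers' part of each column's cost, and using $q^s\ge1-s/m$, we get

$$\frac{c(M)}R\ge\sum_{j=1}^r\frac1j\Big(1-\frac{j+N_j}m\Big)\ge H_r-\frac rm-\sum_{j=1}^r\frac1{2\sqrt{jr}}-\frac{H_r}m\ge H_r-2 .$$

The last step uses $H_r\le r\le m/2$.

Put $x=\ln m-\ln\ln m-2$. Then $H_r-2\ge\ln(r+1)-2\ge x$. If $x\le0$, the theorem is trivial. Otherwise, by Lemma 3.2, the PoS is at least

$$\frac x{1+4/\ln m}\ge x-\frac{4x}{\ln m}\ge x-4.\qquad\square$$

The term $\ln\ln m$ comes from the hosts. Longer rows make the equilibrium more expensive, but they also need more hosts, whom the optimum must serve. The two effects balance when $r$ is of order $m/\ln m$.

## 4 Cost-sharing protocols that approach the bound

Write $a_i=c(\{i\})$ for the private cost of $i$, and put $A(G)=\sum_{i\in G}a_i$. The *load* of a nonempty group is

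$$\lambda(G)=A(G)/c(G).$$

Monotonicity gives $a_i\le c(G)$ for $i\in G$. Hence

$$\lambda(G)\le|G|,\qquad\text{and}\qquad\lambda(G-i)\ge\lambda(G)-1\ \text{ if } |G|\ge2.\tag{3}$$

### 4.1 Parity-based protocol

The proportional version of the residual-based protocol of Fielbaum et al. (2021) charges $a_i/\lambda(G)$. By (3), a newcomer raises the load by at most 1. When the load exceeds $1/\varepsilon$, a surcharge of $\varepsilon$ therefore outweighs whatever the incumbents gain from her.

**Definition 2.** A group $G$ is *surcharged* if $m+2<\lambda(G)\le m+3$, or if $\lambda(G)>m+3$ and $|G|$ is odd. The **parity-based protocol** sets $c_i(G)=(1+\varepsilon)a_i/\lambda(G)$ in surcharged groups, and $c_i(G)=a_i/\lambda(G)$ in all others.

This protocol is anonymous, oblivious and $\varepsilon$-balanced, and its individual costs are positive.

**Lemma 4.1.** *If a nonempty group $D$ is not surcharged and $D+i$ is, then $D$ refuses $i$.*

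*Proof.* By (3), a surcharged group exists only if $k>m$. In that case $\lambda(D)\ge\lambda(D+i)-1>m+1>1/\varepsilon$. Hence $\lambda(D+i)\le\lambda(D)+1<(1+\varepsilon)\lambda(D)$, and every member of $D$ would pay more. $\square$

**Theorem 4.2.** *Under the parity-based protocol, every instance of capacity $k$ has an RSIE that contains no surcharged group and costs at most $(\ln m+1+4/m)\,\mathrm{OPT}$.*

*Proof.* Fix an optimal matching, and call its groups of load above $m+4$ *heavy*. Remove one member from each heavy group of odd size, and then *freeze* all the heavy groups. A frozen group has even size and load above $m+3$, so it is not surcharged.

Assign the remaining travellers greedily. The *candidates* are the nonempty feasible groups of unassigned travellers with load at most $m+2$. At each step, choose a candidate of maximum load, breaking ties in favour of larger groups. Singletons are always candidates, so every chosen group has load at least 1. No chosen group is surcharged.

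*Stability.* Everyone pays at most her private cost, so nobody wants to travel alone.

A frozen group $D$ refuses every newcomer $i$. Indeed, $D+i$ has odd size. Either it is surcharged and Lemma 4.1 applies, or $\lambda(D+i)\le m+2<\lambda(D)$.

Now let a greedily chosen group $D$ accept a traveller $i$ from another group $G$. By Lemma 4.1, $D+i$ is not surcharged, so acceptance means $\lambda(D+i)\ge\lambda(D)$. By (3), $\lambda(D+i)\le m+3$. As $D+i$ is not surcharged, in fact $\lambda(D+i)\le m+2$.

If $G$ had been chosen after $D$, the greedy rule would have preferred $D+i$ to $D$. So $G$ is frozen, or it was chosen while $D+i$ was a candidate. In both cases $\lambda(G)\ge\lambda(D+i)$, and $i$ does not gain by moving.

*Cost.* The cost of the matching equals the sum of the individual costs. We bound this sum over each optimal group $O$.

If $O$ is heavy, its frozen part pays at most $c(O)$, and a removed member $i$ pays at most $a_i\le c(O)$. The total, at most $2c(O)$, is within the claimed bound.

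If $O$ is not heavy, list its members in order of assignment. Let $x_i$ be the total private cost of $i$ and those listed after her. Just before $i$ is assigned, the unassigned part of $O$ has load at least $x_i/c(O)$. If this part is not a candidate, delete members until it first becomes one; by (3), its load then exceeds $m+1$. Therefore $i$ pays at most $a_i\,h(x_i/c(O))$, where

$$h(y)=\min\Big\{1,\ \max\Big\{\frac1y,\frac1{m+1}\Big\}\Big\}.$$

The function $h$ is nonincreasing and $\lambda(O)\le m+4$. So the members of $O$ pay at most

$$c(O)\int_0^{m+4}h(y)\,dy=c(O)\Big(1+\ln(m+1)+\frac3{m+1}\Big)\le c(O)\Big(\ln m+1+\frac4m\Big).\qquad\square$$

### 4.2 Reserve-based protocol

To gain the remaining $\ln\ln m$, we give each group a potential $\Psi(G)=c(G)+w(G)$, and call $w(G)$ its *reserve*. We will make the reserve at least about $\kappa A(G)$, with $\kappa$ of order $(\ln m)/m$. The sum of $\kappa A(G)$ is the same for all matchings, so this term cancels when we compare a matching of least potential with an optimal one.

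By default, each member is charged the difference $\Psi(G)-\Psi(G-i)$. Budget balance then determines $\Psi$, by the recursion of Hart & Mas-Colell (1989) for the Shapley value. When the resulting reserve is too small, we raise it. Some members must then pay less than their potential difference, and we arrange that each of them would be refused as a newcomer.

Until the proof of Theorem 4.5, we assume

$$c(G)\le A(G)\quad\text{for all }G\in\mathcal G.\tag{4}$$

Let $L=m+1$ and $\kappa=(\ln L)/(4L)$. Put $\ell(x)=0$ for $x\le1$, and $\ell(x)=\min\{\ln x,\frac12\ln L\}$ for $x>1$. Call $G$ *marked* if $|G|-L$ is a positive odd number. For nonempty $G$, define

$$B(G)=\frac{A(G)\,\ell(\lambda(G))}{2\min\{|G|,L\}},\qquad W(G)=\begin{cases}B(G)+c(G)&\text{if $G$ is marked,}\\ B(G)&\text{otherwise.}\end{cases}$$

The quantity $W(G)$ is the least reserve that we allow.

**Definition 3.** The **reserve-based protocol** is defined by induction on $s=|G|$, starting from $w(\emptyset)=0$. Let $w_0$ be the number for which the quantities

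$$\phi_i=c(G)+w_0-\Psi(G-i)\qquad(i\in G)$$

add up to $c(G)$. The *type* of $i$ is the triple $(a_i,\,c(G-i),\,w(G-i))$.

**(a)** If $w_0\ge W(G)$, set $w(G)=w_0$ and $c_i(G)=\phi_i$.

Otherwise set $w(G)=W(G)+2c(G)$ and $b=w(G)-w_0$, so that $b>2c(G)$. There are then two cases.

**(b)** If all members have the same type, each pays $(1+\varepsilon)c(G)/s$ when $G$ is marked, and $c(G)/s$ when it is not.

**(c)** If there are several types, let $Z$ be the set of members of the least frequent type, breaking ties by the lexicographic order of the types. Set

$$c_i(G)=\begin{cases}\phi_i+b&\text{if } i\notin Z,\\ \phi_i+b-sb/|Z|&\text{if } i\in Z.\end{cases}$$

The protocol is anonymous and oblivious. Every group is charged exactly its cost, except for marked groups in case (b), so the protocol is $\varepsilon$-balanced. In all cases, $w(G)\ge W(G)\ge0$. Singletons fall under case (a), with $\Psi(\{i\})=c_i(\{i\})=a_i$.

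**Lemma 4.3.** *For all $i\in G\in\mathcal G$ we have $c_i(G)\le\Psi(G)-\Psi(G-i)$, with equality whenever $G-i$ accepts $i$.*

**Lemma 4.4.** *Let $\eta=(\ln L)/(4\sqrt L)$. Under (4), every $G\in\mathcal G$ satisfies*

$$(1-\eta)\,c(G)\ \le\ \Psi(G)-\kappa A(G)\ \le\ \big(4+\ln(1/\kappa)\big)\,c(G).$$

Both lemmas are proved in the appendix.

We extend the protocol to instances that violate (4) as follows. Call $G$ *wasteful* if $c(G)>A(G)$. In a wasteful group, charge each member $a_i/\lambda(G)$, which exceeds $a_i$. In every other group, apply Definition 3 to the truncated cost $\tilde c=\min\{c,A\}$.

The cost $\tilde c$ is monotone and satisfies (4). It agrees with $c$ on all groups that are not wasteful, including singletons. So the extended protocol is still anonymous, oblivious and $\varepsilon$-balanced.

**Theorem 4.5.** *Under the reserve-based protocol, whose individual costs may be negative, every instance of capacity $k$ has an RSIE of cost at most $(\ln m-\ln\ln m+8)\,\mathrm{OPT}$.*

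*Proof.* First assume (4). Let $M$ be any matching that minimises $\sum_{G\in M}\Psi(G)$. Suppose that $i\in G\in M$ is accepted by $D\in(M\setminus\{G\})\cup\{\emptyset\}$. Minimality and Lemma 4.3 give

$$c_i(D+i)=\Psi(D+i)-\Psi(D)\ge\Psi(G)-\Psi(G-i)\ge c_i(G).$$

So $M$ is an RSIE.

Now sum the lower bound of Lemma 4.4 over $M$, and the upper bound over an optimal matching. The term $\kappa A(P)$ cancels, leaving

$$c(M)\le\frac X{1-\eta}\,\mathrm{OPT},\qquad\text{where } X=4+\ln\frac{4L}{\ln L}.$$

Since $9\le L\le9m/8$, we have $X\le\ln m-\ln\ln m+5.6$, and also $X\le4.6+\ln L$. The elementary bounds $\ln L/\sqrt L\le2/e$ and $(\ln L)^2/\sqrt L\le16/e^2$ give $\eta\le0.2$ and $\eta X\le1.4$. Therefore $X/(1-\eta)\le X+1.75$, which proves the bound.

For a general instance, apply this argument to $\tilde c$. A wasteful group has potential at least $\tilde c(G)=A(G)$, which is the total potential of its singletons. We may therefore choose the minimiser $M$ without wasteful groups. Then $c(M)=\tilde c(M)$. The optimum for $\tilde c$ is at most $\mathrm{OPT}$, so the cost bound holds.

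Finally, $M$ remains an RSIE under the extended protocol. A move that creates a wasteful group costs the mover $i$ more than $a_i$, whereas she pays at most $a_i$ in $M$. Every other move is decided by the same individual costs as for $\tilde c$. $\square$

### 4.3 Synthesis and analysis

Theorems 3.3 and 4.5 together prove Theorem 3.1. Table 2 places them next to the earlier result for RSIE.

| Anonymous oblivious protocol | Charges divided by cost | Individual costs | Worst-case PoS |
|---|---|---|---|
| Externality-based (Fielbaum et al. 2021) | can be $0$ | nonnegative | $1$ |
| Any $\varepsilon$-balanced protocol | in $[1,1+\varepsilon]$ | any sign | $\ge\ln m-\ln\ln m-6$ |
| Parity-based | in $[1,1+\varepsilon]$ | positive | $\le\ln m+1+4/m$ |
| Reserve-based | in $[1,1+\varepsilon]$ | any sign | $\le\ln m-\ln\ln m+8$ |

*Table 2: Guarantees for RSIE with monotone costs, for $8\le m<\infty$.*

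There are two regimes. If $\varepsilon\le1/k$, the best PoS is $\ln k-\ln\ln k+O(1)$, so the tolerance is worth at most an additive constant. If $1/k<\varepsilon\le1/8$, the capacity affects the best PoS by at most an additive constant.

Because the error in Theorem 3.1 is additive, we can also find the tolerance that a given efficiency target requires, up to a constant factor.

**Corollary 4.6.** *As $\rho\to\infty$, the infimum of the tolerances $\varepsilon$ for which some anonymous oblivious $\varepsilon$-balanced protocol has PoS at most $\rho$ at all capacities is $\Theta(e^{-\rho}/\rho)$.*

*Proof.* Theorem 3.3 excludes $\varepsilon=0$. For $0<\varepsilon\le1/8$, take $k=\infty$, so that $m=\lfloor1/\varepsilon\rfloor$. By Theorem 3.3, the condition $m/\ln m\le e^{\rho+6}$ is necessary. By Theorem 4.5, the condition $m/\ln m\le e^{\rho-8}$ is sufficient. In both, the largest admissible $m$ is $\Theta(\rho e^\rho)$. $\square$

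## 5 Synthesis, conclusions and future research

When travellers can change vehicle with the consent of the receiving group, an anonymous oblivious protocol cannot be both exactly budget balanced and within a constant factor of the optimum at all capacities. The best guarantee depends on the smaller of the capacity and the inverse tolerance. A small tolerance has a large effect because one newcomer benefits the members of a well-loaded vehicle only slightly, so a small surcharge makes them refuse her.

These are worst-case results for the abstract game with exogenous groups and costs. With our constants, the lower bound exceeds 1 only for $m$ far above the capacity of real vehicles, so it does not conflict with the Amsterdam simulations. It also does not cover protocols that discriminate between interchangeable travellers.

We leave three questions open: the exact values for small capacities, whether the saving of $\ln\ln m$ is possible with nonnegative individual costs, and how the answer changes when costs come from routes on a road network.

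## Appendix

For a fixed nonempty group $G$, we abbreviate $s=|G|$, $c=c(G)$, $A=A(G)$ and $\lambda=\lambda(G)$.

### Proof of Lemma 4.3

In case (a), equality holds by definition. We may therefore assume that $w_0<W(G)$, which implies $s\ge2$. Fix $i\in G$ and put $c'=c(G-i)$. Note that $0\le\ell(y)-\ell(x)\le\ln(y/x)$ for $0<x\le y$.

We first show that

$$B(G)\le B(G-i)+c/2.\tag{5}$$

This is clear if $\lambda\le1$, since then $B(G)=0$. Otherwise let $t=\min\{s,L\}$. We have $A(G-i)\ge(\lambda-1)c$. By (3), we also have $\lambda(G-i)\ge\lambda-1$ and $\ell(\lambda)\le\ln t$. Hence

$$\begin{aligned}B(G)-B(G-i)&\le\frac c{2t}\big[\lambda\,\ell(\lambda)-(\lambda-1)\,\ell(\lambda-1)\big]\\&\le\frac c{2t}\Big[\ell(\lambda)+(\lambda-1)\ln\frac\lambda{\lambda-1}\Big]\le\frac c{2t}(\ln t+1)\le\frac c2 .\end{aligned}$$

In cases (b) and (c), $\Psi(G)-\Psi(G-i)=\phi_i+b$.

**Case (c).** Equality holds for $i\notin Z$. Let $i\in Z$. Her cost is below $\phi_i+b$, so we must show that she is refused. By (5),

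$$w_0<W(G)\le B(G-i)+\tfrac32c\le w(G-i)+\tfrac32c .$$

Since $|Z|\le s/2$ and $b>2c$,

$$c_i(G)\le\phi_i-b=c-c'+w_0-w(G-i)-b<c-c'-\tfrac12c .$$

The other members of $G$ therefore pay more than $c'+c/2\ge(1+\varepsilon)c'$ in total. This exceeds their total in $G-i$, so $G-i$ refuses $i$.

**Case (b).** All types agree, so $\phi_i=c/s$, and $c_i(G)\le(1+\varepsilon)c/s<\phi_i+b$. Again we must show that $i$ is refused. The identity $\phi_i=c/s$ reads

$$w_0=w(G-i)+c'-\frac{s-1}s\,c.\tag{6}$$

Suppose that $G-i$ accepts $i$. There are three possibilities.

1. *$G$ is marked.* Then $k>m$, so $s-1\ge L>1/\varepsilon$. The group $G-i$ is not marked, so its members pay $c'\le c$ in total. In $G$ they pay $(1+\varepsilon)\frac{s-1}sc>c$. This contradicts acceptance.

2. *$G$ is not marked and $s>L$.* Then $G-i$ is marked, and $s\ge11$. Acceptance gives $\frac{s-1}sc\le(1+\varepsilon)c'$. Using (6), $w(G-i)\ge B(G-i)+c'$ and $\varepsilon\le1/8$, we get
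   $$w_0\ge B(G-i)+(1-\varepsilon)c'\ge B(G-i)+\frac79\cdot\frac{10}{11}\,c .$$
   By (5), $w_0\ge B(G)=W(G)$, a contradiction.

3. *$s\le L$.* Neither $G$ nor $G-i$ is marked, so acceptance gives $\frac{s-1}sc\le c'$. All members have the same private cost $a\le c$. Hence
   $$x:=\frac{\lambda(G)}{\lambda(G-i)}=\frac{s\,c'}{(s-1)\,c}\ge1 .$$
   Here $B(G)=\frac a2\ell(\lambda(G))$ and $B(G-i)=\frac a2\ell(\lambda(G-i))$. By (6),
   $$w_0-w(G-i)=\frac{s-1}s\,c\,(x-1)\ge\frac a2\ln x\ge B(G)-B(G-i).$$
   Since $w(G-i)\ge B(G-i)$, we get $w_0\ge B(G)=W(G)$, a contradiction. $\square$

### Proof of Lemma 4.4

The statement is trivial for the empty group.

For the lower bound, recall that $\Psi(G)\ge c+B(G)$ and $B(G)\ge0$. If $\lambda\ge\sqrt L$, then $B(G)\ge\kappa A$. Otherwise $\kappa A\le\kappa\sqrt L\,c=\eta c$. In both cases, $\Psi(G)-\kappa A\ge(1-\eta)c$.

For the upper bound, we prove by induction on $s$ that

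$$\Psi(G)\le\theta A+\big(4+\ln(1/\theta)\big)c\qquad\text{for every }\theta\in[\kappa,1].\tag{7}$$

The lemma is the case $\theta=\kappa$. For $s=1$, (7) holds because $\Psi(G)=c$. Let $s\ge2$.

**Cases (b) and (c).** Here $\Psi(G)\le4c+B(G)$. If $s\ge L$, then $B(G)\le\kappa A\le\theta A$. If $s<L$, we use $A/s\le c$ and $\lambda\ge1$ to get

$$B(G)\le c\ln\lambda\le c\big(\theta\lambda+\ln(1/\theta)\big)=\theta A+c\ln(1/\theta).$$

**Case (a).** Here $\Psi(G)=\frac1s\big(c+\sum_{i\in G}\Psi(G-i)\big)$. Apply the induction hypothesis with $\theta'=\min\{1,\theta s/(s-1)\}$, which lies in $[\kappa,1]$. Since $\sum_iA(G-i)=(s-1)A$ and $c(G-i)\le c$, we obtain

$$\Psi(G)\le\frac cs+\theta'\,\frac{s-1}s\,A+\big(4+\ln(1/\theta')\big)c .$$

If $\theta'=\theta s/(s-1)$, then (7) follows from $\frac1s\le\ln\frac s{s-1}$.

Otherwise $\theta'=1$ and $\theta>\frac{s-1}s$. As $c\le A$ by (4),

$$\frac cs+\frac{s-1}s\,A\le(1-\theta)c+\theta A\le c\ln(1/\theta)+\theta A,$$

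and (7) follows again. $\square$
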